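# How Many Bits Must a Private Mempool Hide? A Sharp Sandwich Threshold for Martingale Order Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

A private mempool that publishes hints about a pending block invites sandwich attacks. How much of the block has to stay secret? We answer in bits for a constant-product market maker that withholds a fee $\rho$ from every swap. The block is drawn from a known prior, its execution order is fixed, and no slippage guard is tighter than its order's own price move. The attacker may trade any amount between any two orders and sees each order once it executes. A leak leaves this attacker no expected profit exactly when some martingale stays within the fee of the unattacked price. If that price is itself a martingale, with variance $V$ over the block, then there is such a leak that hides at most $V/\rho^2+1$ bits, however many orders the block contains. The leading term is sharp. When the fee is small, each order moves the price by much less than the fee, and $V\gg\rho^2$, every such leak hides at least $(1-o(1))V/\rho^2$ bits. Safety thus costs one secret bit per fee-sized move of the price. For long blocks of very small orders with independent fair directions, we also show that nearly every direction must be hidden if hints are computed order by order, or if the attacker can reorder the block.

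> *"It is the glory of God to conceal a thing: but the honour of kings is to search out a matter."*
> — Proverbs 25:2 (King James Version)

## 1 Introduction

A block of swaps is waiting to execute, and its keeper wants to publish as much about it as possible. How little can be held back before some sandwich attack pays? Order-flow auctions face this choice when they release hints and decoys to attract back-runners [1]. The risk is real. Heimbach et al. count 28 million sandwiches against protected order flow on Solana and 30,607 on Ethereum, often with legs placed far from the victim [2].

Lin, Li, and Lai [3] asked how much a private mempool must hide, and solved a one-victim version. Their pool is fee-free, the direction is public, the leak is an interval for the size, and the front-run must keep the victim executable at every size in it. They left multiple victims, other pricing rules, and the design of the leak open. We consider whole blocks, all leaks, and adaptive attackers who maximize expected profit.

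Our game runs as follows. A block $\omega$ of $n$ orders, in either direction, is drawn from a known prior. The mempool publishes a randomized signal $s$. The orders then execute in a fixed sequence on a constant-product pool that withholds a fee $\rho$. Between orders, the attacker trades as it likes, knowing $s$ and all executed orders, and it closes its position by the end of the block. The leak is *safe* if no attack has positive expected profit. It *hides* $H(\omega\mid s)$ bits, where $H$ is Shannon entropy.

Throughout, orders are *tame* (Definition 3.1). This covers unguarded swaps, swaps with a price limit, and swaps whose slippage tolerance is at least their own price move. Let $P_t$ be the price after $t$ orders when nobody attacks.

**Theorem A (Safe leaks).** *A leak is safe if and only if some process $M$ with $(1-\rho)P_t\le M_t\le P_t/(1-\rho)$ is a martingale with respect to the attacker's information.*

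For a trader without price impact, this criterion is classical [4]. Theorem A (Theorem 4.1) says that moving the price, changing the victims' fills, and tripping their guards open no further attack, at any size.

Our main result finds the least that a safe leak can hide. Write $V=2\,\mathbb E\ln(P_0/P_n)$. For a martingale with small steps, this is the variance of the log-price over the block.

**Theorem B (The number of bits).** *Let $P$ be a martingale under the prior.*

1. *Some safe leak hides at most $V/\rho^2+1$ bits.*
2. *If every order moves the log-price by $o(\rho)$, while $\rho\to0$ and $V/\rho^2\to\infty$, then every safe leak hides at least $(1-o(1))V/\rho^2$ bits.*

Theorem B follows from Theorem 4.2, which gives explicit bounds and also covers prices that are only close to a martingale. The number of orders does not appear. With a fee of $0.3\%$ and $\sqrt V=1\%$, fewer than 13 secret bits protect a block of any length.

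Below the threshold, the attacker's profit is substantial.

**Theorem C (Hiding too little).** *Let $P$ be a martingale and $n\le1/\rho$. Suppose that the price move of each order is at most $c\eta\rho$ and that $\rho\le c\eta\sqrt V$, where $0<\eta<1$ and $c>0$ is an absolute constant. If a leak hides at most $(1-\eta)V/\rho^2$ bits, some attack earns at least $c\eta^3XV$ in expectation, where $X$ is the pool's initial reserve of the numeraire.*

Theorem C is Theorem 4.4. For fixed $\eta$, this profit has the same order as the sum, over all orders, of the post-trade arbitrage $q^2/(X+q)$ computed in [3].

The leak in Theorem B needs an operator who knows the prior and sees the entire block, and its description can be exponentially long. For very small orders with independent fair directions, Section 6 gives a short explicit leak. It also shows, for such blocks, that the savings require a joint leak and a fixed execution order, and that many pools can share their secret bits.

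## 2 Related Work

The closest work is [3], which supplies the question and our convention for fees. Earlier analyses of sandwiching assume that the victim is visible [5, 6]. Gogol et al. study profitability in private rollup mempools, where the attacker's legs may fail to surround the victim [7]. Passerat-Palmbach and Wadhwa propose differentially private aggregate hints and bound the resulting loss of privacy [1]. Fábrega et al. show experimentally that a low-bandwidth leak from a trading algorithm can be exploited [8]. None of these determines the least information that must be withheld.

Martingales inside a bid–ask spread go back to Jouini and Kallal [4], and Guasoni, Rásonyi, and Schachermayer construct them on a geometric grid [9]. The duality in Lemma 5.2 is a standard finite form of that theory. Ruling out round trips with positive expected profit is the no-manipulation condition of Huberman and Stanzl [10]. Without transaction costs, Ankirchner, Dereich, and Imkeller relate an insider's additional logarithmic utility to Shannon information [11]. Our question concerns how much information can have no value at all.

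Several of our tools have precedents. Neyman bounds the variation of a martingale by an entropy [12], and Neyman and Okada study the entropy a player needs in a repeated game [13]. Our lower bound uses the same chain-rule accounting. Profeta and Vrins obtain piecewise constant martingales by time change, with clocks that lag [14]; our clock runs ahead. Jourdain and Pagès discretize martingales while preserving convex order [15]. Splitting a prior into extreme posteriors is a basic method of information design [16, 17]. To our knowledge, the entropy threshold and the extension of the martingale criterion to attackers of any size are new.

## 3 Preliminaries and Model

### 3.1 Constant-Product AMM and Blocks

The pool holds reserves $(x,y)$ of tokens $X$ and $Y$, with $xy=k$ and price $x/y$. The initial reserves are $(X,Y)$. A fraction $\rho\in(0,1)$ of each input is withheld and does not enter the reserves, as in Uniswap v3. Put
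$$\alpha=1-\rho,\qquad \kappa=\ln(1/\alpha).$$

An *order* consists of an input token and a function $f\ge0$. If it finds the reserve $r$ of that token, it adds $f(r)$, net of the fee, and takes the corresponding output. A *block* $\omega=(o_1,\dots,o_n)$ is a random sequence of orders with finite support. The orders may be dependent. Let $\mathcal F_t=\sigma(o_1,\dots,o_t)$.

Executing the block with no attacker gives the *honest* reserves $(x_t,y_t)$ and prices $P_t=x_t/y_t$. We write $\tilde x,\tilde y,\tilde p$ for the actual reserves and price during an attack. Let $\delta$ be the largest possible value of $|\ln(P_t/P_{t-1})|$.

**Definition 3.1 (Tame order).** Let $r$ be the honest reserve of an order's input token just before it executes. The order is *tame* if, for every $\tilde r>0$, the number
$$(\tilde r+f(\tilde r))-(r+f(r))$$
lies between $0$ and $\tilde r-r$, endpoints included.

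We assume that all orders are tame. Three kinds of order qualify.

- An unguarded swap has $f\equiv q$.
- A swap that fills up to a price limit has $r+f(r)=\max\{r,\min\{r+q,\bar r\}\}$, which is nondecreasing and 1-Lipschitz.
- A guarded swap, as in [3], adds $q$ unless its output would fall below $1-\tau$ times its honest output, in which case it cancels. It is tame if $\tau\ge2q/r$. Indeed, its output decreases in $\tilde r$ and equals $r/(r+2q)\ge1-\tau$ times the honest output at $\tilde r=r+q$. So it cancels only when $\tilde r-r>q$, and the gap then falls by $q$.

Every positive martingale on a finite space that starts at $X/Y$ is the honest price of a block of unguarded swaps.

### 3.2 Leakage Signals

**Definition 3.2 (Leak).** A *leak* is a random variable $s$ with finitely many values, jointly distributed with $\omega$. The mempool samples it from its conditional law given $\omega$. The attacker's information after $t$ orders is $\mathcal G_t=\sigma(s)\vee\mathcal F_t$.

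Entropies are in bits, and $h$ is the binary entropy function. We use the standard inequality $h(p)\ge4p(1-p)$.

### 3.3 Attacks

An *attack* specifies, for each $t=0,\dots,n$, a $\mathcal G_t$-measurable finite sequence of swaps to be executed after order $t$ and before order $t+1$. The attacker pays the fee, may borrow both tokens freely, and must end with its initial balance of $Y$. Its *profit* is its gain in $X$. It need not keep the victims executable. Randomization does not help it, since it can fix its best random choice.

**Definition 3.3 (Safety).** A leak is *safe* if no attack has positive expected profit. Put
$$H^\star=\inf\{H(\omega\mid s): s\text{ is safe}\}.$$

A safe leak makes every attack with a positive execution cost lose money on average, so we need not model the auction for execution rights.

## 4 Main Results

Call $M$ a *shadow martingale* if it is a $(\mathcal G_t)$-martingale and $|\ln(M_t/P_t)|\le\kappa$ for all $t$.

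**Theorem 4.1 (Exact safety criterion).** *A leak is safe if and only if it has a shadow martingale.*

For one victim, the criterion reads $\alpha^2\le\mathbb E[P_1\mid s]/P_0\le\alpha^{-2}$ for every value of $s$.

If any leak is safe, then $\mathbb E[M_t\mid\mathcal F_t]$ is an $(\mathcal F_t)$-martingale within a factor $e^{\kappa}$ of $P_t$. The hypothesis of the next theorem is therefore necessary for safety, apart from the strictness of $\theta<\kappa$.

**Theorem 4.2 (Leakage threshold in bits).** *Let $N$ be an $(\mathcal F_t)$-martingale with $|\ln(N_t/P_t)|\le\theta<\kappa$ for all $t$. Put $V=2\,\mathbb E\ln(N_0/N_n)$ and $w=\kappa+\delta$. Then*
$$\left(\frac{e^{-3w}\sqrt V}{w}-4\right)_+^2\;\le\;H^\star\;\le\;\frac{V}{(1-e^{\theta-\kappa})^2}+1 .$$
*The leak that gives the upper bound stays safe if the attacker may keep its final inventory, valued at the price $N_n$.*

The following is immediate, since $1-e^{-\kappa}=\rho$.

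**Corollary 4.3 (One bit per fee-sized move).** *If $P$ is a martingale, then $H^\star\le V/\rho^2+1$. Along any sequence of instances with $\rho\to0$, $\delta/\rho\to0$, $\theta/\rho\to0$, and $V/\rho^2\to\infty$,*
$$H^\star=(1+o(1))\,\frac{V}{\rho^2}.$$

**Theorem 4.4 (Profit below the threshold).** *There is an absolute constant $c>0$ with the following property. Let $\eta\in(0,1)$, let $P$ be a martingale with $V=2\,\mathbb E\ln(P_0/P_n)$, and suppose that*
$$n\le1/\rho,\qquad \delta\le c\eta\rho,\qquad \rho\le c\eta\sqrt V .$$
*If $H(\omega\mid s)\le(1-\eta)V/\rho^2$, some attack has expected profit at least $c\eta^3XV$.*

## 5 Proof Overview

The proofs rest on four lemmas. All details are in Appendix A.

The first lemma controls large attackers. At any moment, let $(x,y)$ and $P$ be the honest reserves and price, and put
$$\Phi=\tilde y-y+\frac{\tilde x-x}{P}=\frac{(\tilde y-y)^2}{\tilde y}.$$
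This is the value, at the honest price and in units of $Y$, that the attacker has sunk into displacing the pool.

**Lemma 5.1 (Orders dissipate displacement).** *A tame order multiplies each of $\tilde x-x$ and $\tilde y-y$ by a number in $[0,1]$. It increases neither $\Phi$ nor $P\Phi$.*

Given a shadow martingale, we value the attacker's inventory at $M$. We value its displacement at $P\Phi$ when the pool is above the honest price and at $M\Phi$ when it is below. The attacker's total wealth is then a supermartingale, which proves safety. The converse comes from small attackers.

**Lemma 5.2 (Drift is profit).** *For $\nu\ge0$, let $D_\nu$ be the minimum of*
$$\sum_{t=1}^n\mathbb E\,\bigl|\mathbb E[M_t-M_{t-1}\mid\mathcal G_{t-1}]\bigr|$$
*over adapted $M$ with $|\ln(M_t/P_t)|\le\kappa+\nu$ for all $t$. Let $\zeta>0$ be so small that $|\tilde y-y_t|\le2\zeta(1+\rho n)$ always implies $\tilde y>0$ and $|\ln(\tilde p/P_t)|\le\nu$. Then some attack has expected profit at least $\zeta D_\nu$.*

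A shadow martingale follows the price, so it accumulates variance about $V$. Each of its steps is confined to a band of half-width about $\rho$. By the next lemma, one bit of uncertainty then pays for at most about $\rho^2$ of variance. This gives the lower bound.

**Lemma 5.3 (Variance costs entropy).** *If $Z$ takes finitely many values in an interval of length $2b$, then*
$$\operatorname{Var}Z\le b^2H(Z),\qquad \ln\mathbb Ee^Z-\mathbb EZ\le\tfrac12b^2e^{2b}H(Z).$$

To match this bound, the shadow martingale should stand still at almost every order and occasionally jump by a full fee. We interpolate the price continuously, lay down a grid whose spacing is the fee, and let $M_t$ be the *next* grid point that the price will visit.

**Lemma 5.4 (Looking ahead to the grid).** *Let $N$ be a positive $(\mathcal F_t)$-martingale, let $V=2\,\mathbb E\ln(N_0/N_n)$, and let $\gamma>0$. On an extension of the probability space, there is a process $M$ with finitely many values such that:*

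1. *$M$ is a martingale for the filtration generated by $(o_t,M_t)$;*
2. *$M_0=N_0$, $M_n=N_n$, and $|\ln(M_t/N_t)|\le\gamma$ for all $t$;*
3. *the number $J$ of times $t$ with $M_t\ne M_{t-1}$ satisfies $\mathbb EJ\le V/(1-e^{-\gamma})^2+1$.*

The leak is a tree of candidate blocks, one of which is real. The tree forks only where $M$ jumps, and each fork has two branches, weighted to keep $M$ a martingale. What stays secret is the branch taken at each fork.

## 6 Extensions and Boundary Cases

In the *fair-coin block*, the directions $\xi_1,\dots,\xi_n$ are independent fair signs. Order $t$ is an unguarded swap that adds $\varepsilon X$ of token $X$ if $\xi_t=1$, and $\varepsilon Y$ of token $Y$ otherwise. Write $S_t=\xi_1+\dots+\xi_t$ and $\kappa=2\varepsilon K$, so that about $K$ orders in one direction move the price by the fee. In Sections 6.1–6.3, $\varepsilon$ is sufficiently small in terms of the other parameters. Proofs are in Appendix B.

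### 6.1 An Explicit Leak

Let $m=\lceil K\rceil$, and extend the walk $S$ forever with dummy coin flips. Cut it into segments, each ending when the walk first reaches distance $m$ from the segment's starting level. The *final run* of a segment is the part after its last visit to that level. Reflect every downward final run so that it points upward. Publish the first $n$ resulting signs, and mark where the final runs among them begin.

**Proposition 6.1 (Reflecting final runs).** *For the fair-coin block, this leak is safe and hides at most $n/\lceil K\rceil^2+1/4$ bits. Every safe leak hides at least $(\sqrt n-2K)_+^2/(K+1)^2-O(\varepsilon)$ bits.*

The two rates per order agree as $K$ decreases to an integer.

### 6.2 Per-Order Hints and Reordering

**Proposition 6.2 (When almost everything must be hidden).** *Consider the fair-coin block.*

1. *If $s=(s_1,\dots,s_n)$ is safe and the pairs $(\xi_t,s_t)$ are independent, then $H(\omega\mid s)\ge n-2K-1$.*
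2. *Suppose the attacker may also choose, adaptively, which remaining hidden order executes next. If $s$ is safe against this attacker, then $H(\omega\mid s)\ge n-8K-2$.*

So a joint leak with a fixed sequence can publish about $n(1-K^{-2})$ bits. Without either feature, only $O(K)$ bits can be published.

### 6.3 Many Pools

Suppose $d$ pools trade distinct tokens against $X$, all with the same fee. Each has an independent fair-coin block. Execution proceeds in $n$ rounds, each containing one order per pool in a fixed sequence. The attacker may trade in all pools between any two orders.

**Proposition 6.3 (Pools share secret bits).** *There is an absolute constant $C$ such that, for $16\le d\le2^K$ and $n\ge CK^2$,*
$$\frac{n\log d}{CK^2}\le H^\star\le\frac{Cn\log d}{K^2}.$$

In this range, $d$ independent markets need only $\Theta(\log d)$ times the secrecy of one.

### 6.4 Other Pricing Rules

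**Proposition 6.4 (Log-convex curves).** *Consider a trading curve whose reserves range over $(0,\infty)$. Suppose that the marginal price $p(y)$ of $Y$, as a function of the $Y$-reserve, and the marginal price $\bar p(x)$ of $X$, as a function of the $X$-reserve, are both decreasing and log-convex. Then Theorems 4.1 and 4.2 hold for blocks of tame orders.*

This includes all two-asset weighted geometric-mean pools.

## 7 Open Problems

1. **Tight guards.** A guard that is tighter than its order's own price move can let a small front-run cause a large displacement. We do not know the safety criterion for such orders.
2. **Efficient leaks.** For which priors is there a near-optimal safe leak that can be sampled in polynomial time?
3. **Many pools.** The constant in Proposition 6.3 is open, as is the threshold for correlated pools.
4. **Useful leaks.** Entropy treats all information alike. Theorem 4.1 also describes the feasible set for other objectives, such as the rebates that users receive from back-runners.

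## Appendix A. Deferred Proofs for the Main Results

Put $G(a)=\sqrt{2(e^a-1-a)}$. We have
$$G(a)\ge a\quad(a\ge0),\qquad G(a)\ge1-e^a\quad(a\le0).\tag{1}$$
The second inequality is $-\ln(1-v)\ge v+v^2/2$ with $v=1-e^a$. For a positive martingale $M$, the ratios $M_n/M_0$ and $M_t/M_{t-1}$ have mean one. Hence
$$V(M):=2\,\mathbb E\ln\frac{M_0}{M_n}=\mathbb E\,G\!\left(\ln\frac{M_n}{M_0}\right)^2=\sum_{t=1}^n\mathbb E\,G\!\left(\ln\frac{M_t}{M_{t-1}}\right)^2.\tag{2}$$

### A.1 Structural lemmas

**Proof of Lemma 5.1.** Since $P=x^2/k=k/y^2$, we have $\tilde y-y=-k(\tilde x-x)/(x\tilde x)$ and
$$\Phi=\frac{(\tilde y-y)^2}{\tilde y}=\frac{k(\tilde x-x)^2}{\tilde x\,x^2},\qquad P\Phi=\frac{(\tilde x-x)^2}{\tilde x}=\frac{k(\tilde y-y)^2}{\tilde y\,y^2}.$$
An order with input $X$ weakly increases $x$ and $\tilde x$, and multiplies $\tilde x-x$ by a number in $[0,1]$. The expressions in $x,\tilde x$ then give every claim. For input $Y$, use the expressions in $y,\tilde y$ and the identity $\tilde x-x=-k(\tilde y-y)/(y\tilde y)$. ∎

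**Proof of Lemma 5.2.** A *plan* is an adapted sequence $z_0,\dots,z_{n-1}\in[-1,1]$, with $z_{-1}=z_n=0$. Write $\Delta z_t=z_t-z_{t-1}$, and put
$$\Lambda(z)=-\mathbb E\sum_{t=0}^nP_t\left(e^{\kappa+\nu}(\Delta z_t)^+-e^{-\kappa-\nu}(\Delta z_t)^-\right).$$
Let $M$ range over the processes in the statement. Minimizing pointwise and summing by parts gives
$$\Lambda(z)=\min_M\mathbb E\Bigl[-\sum_{t=0}^nM_t\Delta z_t\Bigr]=\min_M\mathbb E\sum_{t=1}^nz_{t-1}(M_t-M_{t-1}).$$
The last expectation is bilinear, and both variables range over compact convex sets of finite dimension. The minimax theorem gives a plan with $\Lambda(z)=D_\nu$.

Let the attacker hold $\zeta z_t$ units of $Y$ after its swap at time $t$. It sells at most $n\zeta$ units in total. The net amount $v$ of $Y$ that its swaps have removed from the pool equals its inventory plus $\rho$ times the amount sold so far. Thus $|v|\le\zeta(1+\rho n)$ throughout.

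Put $u=y-\tilde y$. The attacker's swaps leave $u-v$ unchanged. By Lemma 5.1, an order replaces $u-v$ by $\lambda(u-v)-(1-\lambda)v$ for some $\lambda\in[0,1]$. By induction, $|u-v|\le\zeta(1+\rho n)$, and so $|u|\le2\zeta(1+\rho n)$, also during swaps.

Consequently, each unit bought at time $t$ costs at most $e^{\kappa+\nu}P_t$, and each unit sold returns at least $e^{-\kappa-\nu}P_t$. The expected profit is at least $\zeta\Lambda(z)$. ∎

**Proof of Lemma 5.3.** Fix the probabilities of the atoms of $Z$, and let their values vary in the interval. Both left-hand sides are convex in the vector of values, so they are largest when every value is an endpoint. It therefore suffices to bound them for $2b\mathbf 1_A$, where $A$ is a union of atoms. With $p=\Pr(A)$, the original entropy is at least $h(p)\ge4p(1-p)$.

The variance is $4b^2p(1-p)$, which gives the first bound. For the second, the function $a\mapsto\ln(1-p+pe^a)-pa$ vanishes at $0$ together with its derivative. Its second derivative on $[0,2b]$ is at most $p(1-p)e^{2b}$. Its value at $2b$ is thus at most $2b^2p(1-p)e^{2b}$. ∎

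**Proof of Lemma 5.4.** Take a Brownian motion $B$ on $[0,n]$ with filtration $(\mathcal B_u)$. Realize $o_t$, with its correct conditional law, as a function of $o_1,\dots,o_{t-1}$ and $B_t-B_{t-1}$. Then $N_u:=\mathbb E[N_n\mid\mathcal B_u]$ agrees with the given martingale at integer times. As a Brownian martingale, it has a continuous version, and it is bounded and bounded away from zero.

Let $\Gamma=\{N_0e^{j\gamma}:j\in\mathbb Z\}$. For integers $t$, put
$$T_t=\min\bigl\{n,\ \inf\{u\ge t:N_u\in\Gamma\}\bigr\},\qquad M_t=N_{T_t}.$$
Each $M_t$ is a grid point in the range of $N$ or equals $N_n$, so it has finitely many values.

The $T_t$ are nondecreasing stopping times with $T_t\ge t$. By optional sampling, $M$ is a martingale for $(\mathcal B_{T_t})$. The pair $(o_t,M_t)$ is adapted to this filtration, which proves (1) of the lemma.

We have $T_0=0$ and $T_n=n$. The continuous path avoids $\Gamma$ on $[t,T_t)$, so $N_t$ and $M_t$ lie in a common closed cell of the grid. This proves (2).

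If $M_t\notin\Gamma$, then $T_t=n$ and $M$ is constant from $t$ on. Hence all jumps but at most one join distinct grid points. For each such jump, equation (1) gives $G(\ln(M_t/M_{t-1}))\ge1-e^{-\gamma}$. By equation (2),
$$V=V(M)\ge(1-e^{-\gamma})^2(\mathbb EJ-1).\qquad∎$$

### A.2 The safety criterion

**Proof of Theorem 4.1.** Suppose there is no shadow martingale. By compactness, $D_\nu>0$ for some $\nu>0$. Lemma 5.2 with a small enough $\zeta$ gives a profitable attack.

Conversely, let $M$ be a shadow martingale and fix an attack. Let $g$ and $z$ be the attacker's running gains in $X$ and $Y$. Put
$$U=g+Mz+\lambda\Phi,\qquad \lambda=\begin{cases}P&\text{if }\tilde p\ge P,\\ M&\text{if }\tilde p<P.\end{cases}$$
Initially $U=0$. The function $U$ is continuous across $\tilde p=P$, because $\Phi=0$ there.

*The attacker's swaps do not increase $U$.* During a swap, $P$ and $M$ are fixed, and $d\Phi/d\tilde y=1-\tilde p/P$. In a purchase, per unit decrease of $\tilde y$, the attacker gains one unit of $Y$ and pays $\tilde p/\alpha$. So $U$ changes at the rate
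$$M-\frac{\tilde p}{\alpha}+\lambda\left(\frac{\tilde p}{P}-1\right).$$
For $\tilde p\ge P$, this equals $M-P-\tilde p(1/\alpha-1)\le M-P/\alpha\le0$. For $\tilde p<P$, it equals $\tilde p(M/P-1/\alpha)\le0$.

In a sale, per unit increase of $\tilde y$, the attacker gives up $1/\alpha$ units of $Y$ and receives $\tilde p$. The rate is
$$\tilde p-\frac M\alpha+\lambda\left(1-\frac{\tilde p}{P}\right).$$
For $\tilde p\ge P$, this equals $P-M/\alpha\le0$. For $\tilde p<P$, it is affine in $\tilde p$, with the nonpositive values $M-M/\alpha$ at $0$ and $P-M/\alpha$ at $P$.

*Orders do not increase $U$ in expectation.* Condition on $\mathcal G_{t-1}$, which determines the state just before order $t$. The order leaves $g$ and $z$ unchanged, so $g+Mz$ keeps its conditional mean. By Lemma 5.1, the order does not reverse the sign of $\tilde p-P$. If $\tilde p\ge P$, the last term of $U$ is $P\Phi$ before and after the order, and it does not increase. Otherwise, it passes from $M_{t-1}\Phi$ to at most $M_t\Phi$, where $\Phi$ is the value before the order. Its conditional mean again does not increase.

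Thus $\mathbb EU\le0$ at the end. Since $\Phi\ge0$,
$$\mathbb E[g+M_nz]\le0\tag{3}$$
for the final values of $g$ and $z$, whether or not the position is closed. An attack ends with $z=0$, so its expected profit is at most zero. ∎

### A.3 The threshold

**Proof of Theorem 4.2, upper bound.** Apply Lemma 5.4 with $\gamma=\kappa-\theta$. Then $|\ln(M_t/P_t)|\le\kappa$.

Fix a history $(o_1,M_1,\dots,o_{t-1},M_{t-1})$ of positive probability, and write $m=M_{t-1}$. The conditional law $\mu$ of $(o_t,M_t)$ has finite support, and its second coordinate has mean $m$. We write $\mu$ as a mixture of laws with the same mean and at most two atoms.

- Each atom $e$ with second coordinate $m$ gives a point mass, with weight $\mu(e)$.
- Each pair of atoms $e,e'$ with second coordinates $a<m<a'$ gives the law with masses $(a'-m)/(a'-a)$ and $(m-a)/(a'-a)$. Its weight is $\mu(e)\mu(e')(a'-a)/Z$, where $Z=\mathbb E_\mu(M_t-m)^+=\mathbb E_\mu(M_t-m)^-$.

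Summing over $e'$ returns the mass $\mu(e)$ to $e$, and likewise for $e'$. So the mixture is $\mu$.

For every history, choose one component independently according to these weights. Let $s$ be the list of all choices. Given $s$, generate $(o_t,M_t)$ for $t=1,\dots,n$ from the component chosen at the current history. The choice at a history is independent of the event that this history is reached. Hence $(\omega,M)$ has the law given by Lemma 5.4. In particular, $\omega$ follows the prior, and $s$ is a leak.

Given $s$, a step has conditional entropy zero if its component is a point mass, and at most one bit otherwise. The second case occurs exactly when $M$ jumps. By the chain rule,
$$H(\omega\mid s)\le H(\omega,M\mid s)\le\mathbb EJ\le\frac{V}{(1-e^{\theta-\kappa})^2}+1.$$

Every component has mean $m$, so $M$ is a martingale for the filtration generated by $s$ and $(o_t,M_t)$. Therefore $\bar M_t=\mathbb E[M_t\mid\mathcal G_t]$ is a $(\mathcal G_t)$-martingale. It lies in $[\alpha P_t,P_t/\alpha]$, since $M_t$ does and $P_t$ is $\mathcal G_t$-measurable. Theorem 4.1 shows that $s$ is safe. Finally, $\bar M_n=N_n$, so (3) gives the claim about final inventory. ∎

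**Proof of Theorem 4.2, lower bound.** Let $s$ be safe, let $M$ be a shadow martingale, and write $H=H(\omega\mid s)$. Given $\mathcal G_{t-1}$, the variable $Z=\ln(M_t/M_{t-1})$ is a function of $o_t$. It satisfies $\mathbb Ee^Z=1$ and lies within $w$ of $\ln(P_{t-1}/M_{t-1})$. Lemma 5.3 and the chain rule give
$$V(M)\le w^2e^{2w}\sum_{t=1}^nH(o_t\mid\mathcal G_{t-1})=w^2e^{2w}H.\tag{4}$$

It remains to compare $V(M)$ with $V$. For $a\ne0$, we have $|G'(a)|=|e^a-1|/G(a)\le1+G(a)/2$. This follows from (1), using $e^a-1=a+G(a)^2/2$ when $a>0$. So $\ln(2+G)$ is $\tfrac12$-Lipschitz.

The numbers $a=\ln(N_n/N_0)$ and $a'=\ln(M_n/M_0)$ differ by at most $2(\kappa+\theta)\le4w$. Therefore
$$G(a)\le e^{2w}G(a')+2(e^{2w}-1)\le e^{2w}\bigl(G(a')+4w\bigr).$$
Taking $L^2$ norms and using (2) and (4), we obtain
$$\sqrt V\le e^{2w}\bigl(\sqrt{V(M)}+4w\bigr)\le we^{3w}\bigl(\sqrt H+4\bigr).\qquad∎$$

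### A.4 Profit below the threshold

**Proof of Theorem 4.4.** Let $c_0$ be a small absolute constant, assume the hypotheses with $c_0$ in place of $c$, and put $\beta=c_0\eta$. All implied constants are absolute.

We have $|\ln(P_t/P_0)|\le n\delta\le\beta$. Hence $V\le1$ and $\rho\le\beta$. By (2),
$$W:=\mathbb E(P_n-P_0)^2=(1+O(\beta))P_0^2V.$$

Take $\zeta=\beta\rho Y$. Since $2\zeta(1+\rho n)\le4\beta\rho Y$, Lemma 5.2 applies with some $\nu=O(\beta\rho)$. Let $M$ attain $D=D_\nu$. It suffices to bound $D$ from below. The number
$$b=P_0e^\beta(e^{\kappa+\nu+\delta}-1)=(1+O(\beta))\rho P_0$$
bounds $|M_t-P_t|$, $|M_t-P_{t-1}|$, and $|P_t-P_{t-1}|$.

Write $M=Q+A$, where $Q$ is a $(\mathcal G_t)$-martingale and $A$ is predictable, so that $\mathbb E\sum_t|A_t-A_{t-1}|=D$. By Lemma 5.3 and the chain rule, for small $c_0$,
$$\mathbb E(Q_n-Q_0)^2\le b^2H(\omega\mid s)\le(1-\eta/2)W.\tag{5}$$

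Let $L=32b/\eta$. Cut the block into epochs, ending each when $P$ first lies at distance at least $L$ from its value at the start of the epoch, or at time $n$. The endpoints are stopping times for both filtrations. Write $\Delta_j$ for the increment over epoch $j$.

Since $P$ is an $(\mathcal F_t)$-martingale and $Q$ is a $(\mathcal G_t)$-martingale,
$$\mathbb E\sum_j(\Delta_jP)^2=W,\qquad \mathbb E\sum_j(\Delta_jQ)^2=\mathbb E(Q_n-Q_0)^2.$$
Every epoch has $|\Delta_jP|\le L+b$, and every epoch but the last has $|\Delta_jP|\ge L$. Thus $\mathbb E\sum_j|\Delta_jP|\le W/L+L$.

Multiply the identity $\Delta_jP=\Delta_jQ+\Delta_jA+\Delta_j(P-M)$ by $\Delta_jP$, sum over $j$, and take expectations. Cauchy–Schwarz and (5) give
$$W\le(1-\eta/4)W+(L+b)D+2b\,(W/L+L).$$
Here $2bW/L=\eta W/16$. Also $b^2\le2\beta^2W$, because $\rho\le\beta\sqrt V$. So $2bL\le128c_0^2\eta W\le\eta W/16$. As $L+b\le33b/\eta$, we conclude that $D\ge\eta^2W/(264b)$.

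Since $YP_0=X$, the attack of Lemma 5.2 earns at least $\zeta D\ge c_0\eta^3XV/300$. Take $c=c_0/300$. ∎

## Appendix B. Deferred Proofs for Extensions

In the fair-coin block, $P_t=P_0(1+2\varepsilon S_t+O(\varepsilon^2))$. Substituting $M_t=P_0(1+2\varepsilon R_t)$ in Theorem 4.1 gives two facts. The error terms do not depend on the leak.

- **(F1)** If a $(\mathcal G_t)$-martingale $R$ satisfies $|R_t-S_t|\le K'<K$ for all $t$, the leak is safe for small $\varepsilon$.
- **(F2)** If the leak is safe, some $(\mathcal G_t)$-martingale $R$ satisfies $|R_t-S_t|\le K+O(\varepsilon)$ for all $t$.

In the situation of (F2), for all $t\le t'$,
$$\bigl|\mathbb E[S_{t'}-S_t\mid\mathcal G_t]\bigr|\le2K+\tfrac12.\tag{6}$$

**Proof of Proposition 6.1.** Let $g_j$ be the time of the last visit of segment $j$ to its starting level, and let $\sigma_j$ be the sign of its final run. The segments are independent. Reflecting the final run is a probability-preserving bijection between upward and downward segments. So, given all the reflected segments, the $\sigma_j$ are independent fair signs.

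Given $s$, the orders up to time $t$ and the signs $\{\sigma_j:g_j<t\}$ determine each other, because $\sigma_j=\xi_{g_j+1}$. Hence
$$R_t=m\sum_{j:\,g_j<t}\sigma_j$$
is a $(\mathcal G_t)$-martingale. It equals the first multiple of $m$ that the walk visits at or after time $t$. Thus $|R_t-S_t|\le m-1<K$, and (F1) gives safety.

The hidden entropy is $\mathbb E\#\{j:g_j<n\}=\mathbb ER_n^2/m^2$. Given $\omega$, the variable $R_n$ has mean $S_n$ and lies in an interval of length $m$. So $\mathbb ER_n^2\le n+m^2/4$.

For the lower bound, take $R$ from (F2). Then $|R_t-S_{t-1}|\le K+1+O(\varepsilon)$, and Lemma 5.3 gives
$$\sqrt n-2K-O(\varepsilon)\le\|R_n-R_0\|_2\le(K+1+O(\varepsilon))\sqrt{H(\omega\mid s)}.\qquad∎$$

**Proof of Proposition 6.2.** A sign with mean $\mu$ has entropy at least $1-\mu^2$.

For part 1, let $\mu_t=\mathbb E[\xi_t\mid s_t]$, and let $\bar\mu_t$ be its largest value. By independence, all these maxima occur together with positive probability. So (6) gives $\sum_t\bar\mu_t\le2K+1$. Since $\mathbb E\mu_t=0$ and $(\bar\mu_t-\mu_t)(1+\mu_t)\ge0$, we have $\mathbb E\mu_t^2\le\bar\mu_t$. Therefore
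$$n-H(\omega\mid s)\le\sum_t\mathbb E\mu_t^2\le2K+1.$$

For part 2, fix any adaptive rule for choosing the next order. The orders in their executed sequence, together with $s$, form a block with a safe leak in the sense of Section 3. So (6) holds for them.

At any history, let $\mu_i$ be the conditional means of the remaining directions. The rule may continue with all orders that have $\mu_i>0$, or with all that have $\mu_i<0$. Applying (6) to both continuations gives $\sum_i|\mu_i|\le4K+1$.

Now use the rule that always picks an order with the smallest $|\mu_i|$. When $j$ orders remain, it picks one with $|\mu_i|\le(4K+1)/j$. Given $s$, the executed sequence and $\omega$ determine each other. The chain rule gives
$$n-H(\omega\mid s)\le\sum_{j\ge1}\min\left\{1,\frac{(4K+1)^2}{j^2}\right\}\le8K+2.\qquad∎$$

**Proof of Proposition 6.3.** Profit is a sum over pools. For any one pool, the orders of the other pools are tame orders with $f=0$ that only convey information. So a leak is safe exactly when every pool has a shadow martingale in the common filtration. Thus (F1) and (F2) apply to the walks $S^1,\dots,S^d$. Note that $K\ge4$.

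*Upper bound.* Let $m=\lfloor K/3\rfloor\ge K/6$. End an epoch after the first round in which some walk is at distance $m$ from its value at the start of the epoch, or after round $n$. Multiply all directions in each epoch by one secret fair sign, and publish the products.

This operation preserves both the law of the block and the epoch boundaries. So the secret signs remain independent and fair given the leak, and the hidden entropy is the expected number of epochs. The first order of an epoch reveals its sign. At that order, let each $R^i$ jump to the value that $S^i$ will have at the end of the epoch. Then $R^i$ is a martingale within $2m<K$ of $S^i$, and the leak is safe.

By Hoeffding's maximal inequality and a union bound, an untruncated epoch lasts at least $\ell=m^2/(2\ln4d)$ rounds with probability at least $1/2$. At most $n/\ell+1$ such long epochs begin within the block. By Wald's identity, the expected number of epochs is at most $2n/\ell+2=O(n\log d/K^2)$.

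*Lower bound.* By (F2), there are martingales with $|R^i-S^i|\le K+1$. Given the past, the next value of each $R^i$ lies in an interval of length $2K+4$. Suppose the realized order has conditional probability $p$. The martingale property then bounds the step of every $R^i$ by $(2K+4)(1-p)\le(2K+4)\log_2(1/p)$. Summing over all orders,
$$\mathbb E\sum_{\text{orders}}\max_i|\Delta R^i|\le(2K+4)\,H(\omega\mid s).\tag{7}$$

Put $r=\lfloor\log_{16}d\rfloor$ and $\ell'=\lceil(16K+24)^2/r^2\rceil$. Consider windows of $L=r\ell'$ rounds. Since $1\le r\le K$, we have $L=O(K^2/\log d)$.

By the Paley–Zygmund inequality, a walk rises by at least $\sqrt{\ell'}/2$ in $\ell'$ steps with probability at least $3/32>1/16$. So a given walk rises by at least $r\sqrt{\ell'}/2\ge8K+12$ over a window with probability at least $1/d$. Some walk does so with probability greater than $1/2$.

Each window therefore contributes at least $(4K+6)-(2K+2)=2K+4$ to the left side of (7). Hence $H(\omega\mid s)\ge\lfloor n/L\rfloor=\Omega(n\log d/K^2)$. ∎

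**Proof of Proposition 6.4.** Define $\Phi=\tilde y-y+(\tilde x-x)/P$. The proofs of Theorems 4.1 and 4.2 use the curve only through the continuity and monotonicity of the price, the facts $\Phi\ge0$ and $d\Phi/d\tilde y=1-\tilde p/P$, and Lemma 5.1. Only the last needs an argument.

With $u=\tilde y-y$ and $v=\tilde x-x$, we have
$$v=-\int_0^up(y+a)\,da,\qquad \Phi=\int_0^u\left(1-\frac{p(y+a)}{p(y)}\right)da,\qquad P\Phi=\int_0^u\bigl(p(y)-p(y+a)\bigr)\,da.$$
An order with input $Y$ weakly increases $y$ and moves $u$ toward $0$ without changing its sign. Each integrand has a constant sign on the range of integration. For fixed $a$, the absolute values of the three integrands are nonincreasing in $y$, because $p$ is, respectively, decreasing, log-convex, and convex. So $|v|$, $\Phi$, and $P\Phi$ do not increase.

For input $X$, apply the same argument to
$$u=-\int_0^v\bar p(x+a)\,da,\qquad P\Phi=\int_0^v\left(1-\frac{\bar p(x+a)}{\bar p(x)}\right)da,\qquad \Phi=\int_0^v\bigl(\bar p(x)-\bar p(x+a)\bigr)\,da.\qquad∎$$
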